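# Averages Before Cells: A Short Proof, a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer looks for a successful input combination in an unknown binary matrix. He can pay to see one entry (a cell) or the mean of a row or column (an average). Ghosh's main theorem asserts that, without "crucial" cells, he optimally observes averages before cells, and that two cost cutoffs determine when he uses only one kind of observation. I show that the theorem is false as printed. For a uniform prior on 25 matrices with no crucial cells, and an open set of costs, every optimal strategy starts with a cell and follows a zero with an average.

The definition of a crucial cell contains a ratio that is 0/0 when the state is known. If this ratio is set to zero, crucial cells are excluded at every reachable belief, and cells cost at least as much as averages, the theorem has a very short proof, but cells are then never needed. I also prove the two outer cost regimes for every prior, allowing negative cutoffs, and recover the ordering under a condition on the value of averages.

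## 1 Introduction

A farmer choosing a seed and a pesticide level can ask how a particular pair performs, or how a seed performs on average. Both answers are costly, and it seems natural to ask the broad questions first.

Ghosh formalizes this idea in Theorem 1 of her paper on multidimensional and selective learning. Her hypothesis excludes *crucial* cells: cells whose failure raises the entropy of the belief or improves an entropy index of the averages. Her conclusion is that the decision maker (DM) uses only cells when they are relatively cheap, only averages when cells are expensive, and averages followed by cells in between. The argument rests on six lemmas, which lead to entropy thresholds for the optimal action.

This paper asks whether the theorem has a simpler proof. In its printed generality it has no proof, because it is false. I give a counterexample, together with short proofs of three statements that are true.

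First, the theorem holds under a strong reading of its hypothesis, provided cells cost at least as much as averages (Theorem 1). This reading excludes crucial cells at every reachable belief and assigns the value zero to an index that the original leaves undefined. It forces a single average to locate a successful cell with certainty, and the conclusion follows at once.

If the index is used only where it is defined, the theorem fails, even when crucial cells are excluded at every reachable belief (Theorem 2). The counterexample has a uniform prior, so it can be checked by counting.

Second, the two outer cost regimes exist for every prior, although the cutoffs may be negative (Proposition 1). Third, averages can always be placed first if a failed cell never raises their probability-weighted value (Theorem 3). This last condition replaces the original hypothesis and depends on the costs. No proof below uses a lemma from the original paper.

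Section 2 sets out the model. Section 3 gives the short proof's statement and the counterexample, and Section 4 treats other priors. Section 5 reviews related work and Section 6 concludes. The appendix contains the proofs.

## 2 Model

### 2.1 Primitives

A state is a matrix $\omega\in\{0,1\}^{n\times n}$, drawn from a prior $\mu$. A *cell* $x$ is an entry of the matrix, and an *average* $a$ is the mean of a row or column. The DM observes these sequentially and without noise, paying $c_l>0$ per cell and $c_a>0$ per average. Write $\delta=c_l-c_a$.

When he stops, he chooses a cell, observed or not, and receives its value. He maximizes expected payoff net of costs. The original model also allows lotteries over cells, which cannot improve on the best cell.

### 2.2 Information

A belief is *reachable* if it is $\mu$ conditioned on a history of positive probability, including the empty history. For a belief $\nu$ with $\nu(x=0)>0$, write $\nu_x=\nu(\,\cdot\mid x=0)$.

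An observation whose outcome is already known is strictly wasteful. Discarding such observations, and ignoring histories of probability zero, leaves finitely many pure strategies. An optimal strategy therefore exists, and every optimal strategy is a mixture of optimal pure ones. It suffices to study pure strategies.

A strategy is *ordered* if it never observes an average after a cell. It uses *only cells* if it observes no average, and *only averages* if it observes no cell. Both kinds are ordered. Empty phases must be allowed, since the DM observes nothing when both costs exceed 1.

### 2.3 Uncertainty and Crucial Cells

Uncertainty is measured by Shannon entropy, taken with its usual sign:
$$H(\nu)=-\sum_\omega\nu(\omega)\ln\nu(\omega).$$
The following definitions restate Definitions 5–7 of Ghosh.

**Definition 1.** An average $a$ *resolves* a state $\omega\in\operatorname{supp}\nu$ if, after seeing $a(\omega)$, the DM knows that some particular cell equals 1. Let $U_a(\nu)$ be the set of states in the support that $a$ does not resolve. The index of the averages is
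$$R(\nu)=\min_a\frac{-\sum_{\omega\in U_a(\nu)}\nu(\omega)\ln\nu(\omega)}{H(\nu)}.$$

A lower index means more informative averages. If $\nu$ is uniform on at least two states, $R(\nu)$ is the smallest fraction of states that an average leaves unresolved.

**Definition 2.** A cell $x$ with $\nu(x=0)>0$ is *crucial at* $\nu$ if $H(\nu_x)>H(\nu)$ or $R(\nu_x)<R(\nu)$.

The original theorem excludes crucial cells at the given belief, and its proof uses this exclusion in every round. I impose it at all reachable beliefs. At a point mass $R$ is $0/0$, to which the original assigns no value. This leaves two versions of the hypothesis.

- **(N)** No cell is crucial at any reachable belief, with the comparison of $R$ made whenever both sides are defined.
- **(N₀)** No cell is crucial at any reachable belief, with $R=0$ at point masses.

Condition (N₀) implies (N), and (N) implies the hypothesis at the prior alone.

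## 3 Decision Problem

The statement under study is the following.

**Claim** (Ghosh, Theorem 1). *Suppose there are no crucial cells, and fix $c_a$. There are cutoffs $0\le\underline\delta\le\bar\delta$ such that, for $\delta\ge0$, it is optimal*

1. *to observe averages and then cells, if $\delta\in[\underline\delta,\bar\delta]$;*
2. *to use only cells, if $\delta<\underline\delta$;*
3. *to use only averages, if $\delta>\bar\delta$.*

In each regime, the Claim requires an optimal strategy that is ordered.

### 3.1 Learning under the Strong Hypothesis

**Theorem 1.** *Under (N₀), the Claim holds with $\underline\delta=\bar\delta=0$. More precisely, for every $\delta\ge0$ it is optimal either to observe nothing or to observe one average and stop. For $\delta>0$, no optimal strategy observes a cell.*

The proof is in Appendix A.1. A suitable run of failed cells reveals the state and so ends with $R=0$. Failures never lower $R$, so it was zero from the start. One average therefore resolves every state.

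### 3.2 Learning under the Printed Hypothesis

**Theorem 2.** *For $n=84$ there is a prior, uniform on 25 matrices, that satisfies (N) and has the following property. Whenever*
$$0<c_a\le\tfrac1{29},\qquad 0<\delta<\tfrac{c_a}{25},$$
*every optimal strategy first observes a cell. That cell is zero with probability $3/25$, and in that event the next observation is an average. Hence the Claim is false under (N), for every choice of cutoffs.*

The construction is in Appendix A.2. Costs are small enough that the DM insists on finding a success whenever one exists. Any initial average leaves him needing a second observation in four states, while the best initial cell does so in only three. He therefore pays a small premium to start with the cell. If it fails, an average finishes the search more cheaply than another cell.

### 3.3 Discussion of Assumptions

**Where the original argument fails.** Appendix B.8 of Ghosh argues that cells remain optimal when both entropy and the payoff from stopping fall. In the counterexample, a failed first cell lowers entropy from $\ln25$ to $\ln3$ and the stopping payoff from $22/25$ to $1/3$. Yet the DM strictly prefers to switch to an average.

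**The role of 0/0.** In the counterexample, no ratio $0/0$ arises in testing cells at the prior, or at any other belief where an optimal DM makes an observation. The example also has no crucial cell at any reachable belief if $R$ is extended to point masses as the fraction of unresolved states. That extension gives $R=1$ at the zero matrix and $R=0$ at every other matrix. With the same extension, the proof of Theorem 1 applies to every prior that excludes the zero matrix.

**The meaning of "unresolved".** The original writes the sum in Definition 1 over states with "$Y<1$", and explains that these are the states in which no successful cell is obtained. One might instead take them to be the states in which the observed average is below 1. The counterexample still satisfies (N) on that reading: all its averages are below 1, so $R=1$ wherever it is defined.

**The sign of $\delta$.** The Claim cannot be extended to negative $\delta$, even under (N₀). Let $n=3$, and take three equally likely matrices whose ones occupy
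$$\{(1,1)\},\qquad\{(1,2),(1,3)\},\qquad\{(2,1)\}.$$
All reachable beliefs are uniform, and the first row average resolves every state. Thus (N₀) holds, and that average earns $1-c_a$. A pure strategy using only cells either errs with probability at least $1/3$ or observes at least $5/3$ cells in expectation. If $c_a<1/3$ and $3c_a/5<c_l<c_a$, it is therefore not optimal, although $\delta<0\le\underline\delta$.

## 4 Extension: Other Priors

### 4.1 The Cost Cutoffs

Parts 2 and 3 of the Claim need no hypothesis on the prior.

**Proposition 1.** *For every prior and every $c_a>0$, there are finite cutoffs $-c_a\le\underline\delta\le\bar\delta$ such that, for all $c_l>0$:*

1. *if $\delta<\underline\delta$, every optimal strategy uses only cells;*
2. *if $\delta>\bar\delta$, every optimal strategy uses only averages;*
3. *if $\delta<\bar\delta$, every optimal strategy observes a cell with positive probability.*

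*Moreover, $c_a+\underline\delta\ge\min\{c_a/n,\ c_a+\bar\delta\}$.*

The proof, in Appendix A.3, compares finitely many affine functions of $c_l$. On the range $\delta\ge0$, replacing the cutoffs by their positive parts gives parts 2 and 3 of the Claim.

### 4.2 The One-Time Switch

For part 1, I keep the idea behind Definition 2 but measure averages by their contribution to payoff. Fix the costs. Let $V_c(\nu)$ be the best net payoff from using only cells, and $V_o(\nu)$ the best net payoff from an ordered strategy. The value of being able to start with averages is
$$\Gamma(\nu)=V_o(\nu)-V_c(\nu)\ge0.$$

**Theorem 3.** *Fix a prior and positive costs. Suppose that*
$$\nu(x=0)\,\Gamma(\nu_x)\le\Gamma(\nu)\tag{V}$$
*for every reachable belief $\nu$ and every cell $x$ with $\nu(x=0)>0$. Then some optimal strategy is ordered. In particular, if $c_a$ is fixed and (V) holds for every $\delta\ge0$, all three conclusions of the Claim hold.*

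Appendix A.4 proves this by induction. Under (V), whatever averages would add after a failed cell can be matched by an ordered strategy. The condition concerns values, so it may be harder to check than a condition on the prior alone. In the next example it is immediate.

**Example.** Let $n=2$. Each row has exactly one success, placed uniformly and independently of the other row. A failed cell identifies the success in its row, so $\Gamma(\nu_x)=0$ and (V) holds at all costs.

Row averages are constant, and the two column averages carry the same information. With probability $1/2$, a column average locates a success. Otherwise it leaves every cell with success probability $1/2$. The candidate strategies are therefore:

| Strategy | Net payoff |
|---|---|
| No learning | $1/2$ |
| One cell | $1-c_l$ |
| One average, then a cell if needed | $1-c_a-c_l/2$ |
| One average | $3/4-c_a$ |

For $c_a<1/4$, all three regimes occur and involve learning, with $\underline\delta=c_a$ and $\bar\delta=1/2-c_a$. Every cell is crucial at the prior, since its failure lowers $R$ from $1/2$ to $0$. Together with Theorem 2, this shows that (N) is neither necessary nor sufficient for the conclusion of the Claim.

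## 5 Literature

The model, the notion of a crucial cell and the three-regime statement are due to Ghosh, and condition (V) is patterned on her definition. Her work builds on the study of selective attention by Schwartzstein (2014) and Hanna, Mullainathan and Schwartzstein (2014). I know of no other proof or correction of her theorem.

The model is related to the search problem of Weitzman (1979). As in Doval (2018), the DM may choose an option he has not inspected. Chawla, Gergatsouli, McMahan and Tzamos (2021) relate search with correlated values to optimal decision trees. Theorem 2 takes a similar view, since small costs reduce the problem to finding the cheapest tree that locates a success. In Zhang (2026), broad information precedes specific information because a precedence constraint requires it. Here the DM chooses the order.

The comparison of affine payoffs in Proposition 1 and the backward induction in Theorem 3 are standard techniques.

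## 6 Conclusion

Excluding crucial cells, as originally defined, does not ensure that averages precede cells. Under (N₀) and $\delta\ge0$ the theorem is true, because one average already locates a success. The prediction that sufficiently expensive cells are never observed holds for every prior. The prediction about the order of learning needs a different assumption, and (V) is one that allows all three regimes to occur.

## References

Chawla, S., E. Gergatsouli, J. McMahan and C. Tzamos (2021). Approximating Pandora's box with correlations. arXiv:2108.12976.

Doval, L. (2018). Whether or not to open Pandora's box. *Journal of Economic Theory* 175, 127–158.

Ghosh, S. Multidimensional and selective learning. Working paper, New York University.

Hanna, R., S. Mullainathan and J. Schwartzstein (2014). Learning through noticing: Theory and evidence from a field experiment. *Quarterly Journal of Economics* 129, 1311–1353.

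Schwartzstein, J. (2014). Selective attention and learning. *Journal of the European Economic Association* 12, 1423–1452.

Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica* 47, 641–654.

Zhang, Y. (2026). Nested search. arXiv:2602.03720.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

If $\mu$ is a point mass, the DM observes nothing. Otherwise, take a matrix $\omega$ in the support with the fewest ones, and condition successively on each of its zero cells being zero. Any surviving matrix has its ones among those of $\omega$, so it equals $\omega$. The final belief thus has $R=0$. By (N₀), no step lowered $R$, so $R(\mu)=0$. Every state in the support has $-\mu(\cdot)\ln\mu(\cdot)>0$, so some average resolves them all.

Observing that average earns $1-c_a$. If $\delta\ge0$, any pure strategy that observes something pays at least $c_a$ and earns at most $1-c_a$. If $\delta>0$ and it observes a cell with positive probability, its expected cost exceeds $c_a$, so it earns strictly less. ∎

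### A.2 Proof of Theorem 2

**Step 1: The prior.** The 25 equally likely states are
$$z,\qquad u_0,u_1,u_2,\qquad g_0,\dots,g_{20}.$$
Subscripts of $u$ are read modulo 3 and those of $g$ modulo 21. Let $G=\{g_0,\dots,g_{20}\}$. For $p\in\mathbb Z_{21}$, put $D_p=\{g_p,g_{p+1}\}$ and
$$A_p=\{u_p\}\cup G,\qquad B_p=\{u_{p+1}\}\cup(G\setminus D_p),\qquad C_p=\{u_{p+2}\}\cup(G\setminus D_p).$$
The payoff matrix is block diagonal with 21 blocks. Block $p$ is
$$\begin{pmatrix}A_p&B_p&C_p&C_p\\ C_p&A_p&B_p&C_p\\ C_p&C_p&A_p&B_p\\ B_p&C_p&C_p&A_p\end{pmatrix},$$
where a cell labelled by a set equals 1 exactly in the states of that set. All cells outside the blocks are zero. Note that **no cell equals 1 at $z$, and no cell equals 1 at two of the $u_i$.**

Every row or column through block $p$ has the same sum $s_p$, so observing an average amounts to observing some $s_p$. Its values are:

| States | $\{z\}$ | $L_p=\{u_p,u_{p+1}\}\cup D_p$ | $\{u_{p+2}\}$ | $G\setminus D_p$ |
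|---|---|---|---|---|
| $s_p$ | 0 | 1 | 2 | 4 |

These sums jointly distinguish all 25 states, so the matrices are distinct.

**Step 2: Reachable beliefs.** Every reachable belief is uniform on its support. Call a set $T$ of states *easy* if, when the support is $T$, some average resolves every state of $T\setminus\{z\}$. Subsets of easy sets are easy, and so is any set on which some cell is always 1.

Each set
$$K=\{z,u_i,u_j\}\cup D_p,\qquad u_i\ne u_j,$$
is also easy. To see this, note that seven indices $q\in\mathbb Z_{21}$ satisfy $q+2\equiv j\pmod3$. Choose one outside $\{p-1,p,p+1\}$, so that $D_q\cap D_p=\emptyset$. Then $s_q$ takes the values $0,1,2,4$ on $\{z\},\{u_i\},\{u_j\},D_p$ respectively. Each of the last three sets lies in $A_i$ or $A_j$, so its states are resolved.

Now consider the first informative observation. A cell equal to 1 leaves an easy set. A block cell equal to 0 leaves a subset of some $K$. An average leaves one of the four sets in the table, each of which lies in some $K$ or some $A_q$. Hence every reachable belief other than $\mu$ has an easy support.

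**Step 3: No cell is crucial.** Entropy is the logarithm of the size of the support, so it never rises.

The state $z$ is never resolved. On an easy support $T$ with $|T|\ge2$, it follows that
$$R=\begin{cases}1/|T|&\text{if }z\in T,\\ 0&\text{if }z\notin T.\end{cases}$$
A failed cell never enlarges $T$ and never removes $z$, so it cannot lower $R$ at such a belief.

At the prior, $s_p$ leaves unresolved exactly $z$ and the four states of $L_p$. Hence $R(\mu)=5/25=1/5$. A failed block cell leaves three or five states, including $z$, so $R$ becomes $1/3$ or $1/5$. A cell outside the blocks changes nothing. This proves (N).

**Step 4: Optimal strategies.** Define the *loss* of a pure strategy as $24/25$ minus its net payoff. It equals the expected cost, plus $1/25$ for each state other than $z$ in which the chosen cell fails.

Consider first observing a cell labelled $A_0$, and choosing it if it equals 1. Otherwise the states $z,u_1,u_2$ remain, and observing $s_0$ distinguishes them. This strategy has loss
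$$\ell=c_l+\tfrac3{25}c_a=\tfrac{28}{25}c_a+\delta<\tfrac{29}{25}c_a\le\tfrac1{25}.$$
An optimal pure strategy therefore succeeds in every state other than $z$. In particular, it cannot stop while two of the $u_i$ remain possible.

If it starts with an average $s_p$, it must observe again on $L_p$. Since $c_l>c_a$, its loss is then at least $c_a+\frac4{25}c_a>\ell$, which is impossible.

It therefore starts with a cell. That cell is zero in $k\ge3$ states, including $z$ and two of the $u_i$. A zero must thus be followed by another observation, at some cost $c\in\{c_a,c_l\}$. The loss is at least $c_l+\frac{k}{25}c$, which is at most $\ell$ only if $k=3$ and $c=c_a$. So the first cell fails with probability $3/25$, and the next observation is then an average. ∎

### A.3 Proof of Proposition 1

For each of the finitely many pure strategies $\sigma$, let $m_\sigma$ be the expected number of cells observed. Let $b_\sigma$ be the expected payoff net of the cost of averages only. The net payoff is $b_\sigma-c_lm_\sigma$. Put
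$$b^*=\max_{m_\sigma=0}b_\sigma,\qquad \bar c=\max\Big(\{0\}\cup\Big\{\frac{b_\sigma-b^*}{m_\sigma}:m_\sigma>0\Big\}\Big).$$
If $c_l>\bar c$, every strategy with $m_\sigma>0$ earns less than $b^*$. If $0<c_l<\bar c$, some such strategy earns more than $b^*$. This gives parts 2 and 3 with $\bar\delta=\bar c-c_a$.

Next, put
$$\underline c=\inf\big(\{\bar c\}\cup\{c_l>0:\text{some optimal strategy observes an average}\}\big).$$
Part 1 holds with $\underline\delta=\underline c-c_a$, and $0\le\underline c\le\bar c$. If $nc_l<c_a$, replacing an average by its $n$ cells strictly reduces cost and loses no information. Hence $\underline c\ge\min\{c_a/n,\bar c\}$. ∎

### A.4 Proof of Theorem 3

Let $V(\nu)\ge V_o(\nu)$ be the unrestricted value. I show that $V(\nu)=V_o(\nu)$ at every reachable belief, by induction on the size of the support. Take an optimal pure strategy at $\nu$. Its first observation, if there is one, is informative, so each outcome shrinks the support.

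If the strategy stops at once, as it must at a point mass, it is ordered. If it starts with an average, the induction hypothesis supplies optimal ordered continuations, and the resulting strategy is ordered. If it starts with a cell $x$, put $q=\nu(x=0)$. The induction hypothesis and (V) give
$$
\begin{aligned}
V(\nu)&=-c_l+(1-q)+qV_o(\nu_x)\\
&=\big[-c_l+(1-q)+qV_c(\nu_x)\big]+q\,\Gamma(\nu_x)\\
&\le V_c(\nu)+\Gamma(\nu)=V_o(\nu),
\end{aligned}
$$
because the bracket is the payoff of a strategy that uses only cells. This completes the induction and gives part 1 of the Claim. Parts 2 and 3 follow from Proposition 1, with the cutoffs replaced by their positive parts. ∎
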